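\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theor}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\pto}{\stackrel{p}{\to}}

\title{A short proof of the asymptotic normality\\ of one-step weighted $M$-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\it Summary:}
We give a short self-contained proof of Linke's theorem on the asymptotic normality of one-step weighted $M$-estimators, under its original hypotheses. The condition on the preliminary estimator remains true when the random error of that estimator is replaced by a suitable quantile. The theorem then follows from Markov's inequality and the error formula for one Newton step, applied with the weights held fixed. The studentized version is proved as well.

\section{Introduction}

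{\bf 1.1.} Suppose that a real parameter $\theta$ is to be estimated from independent observations $X_1,\ldots,X_n$, whose laws may differ. We are given estimating functions $M_i(t,x)$ with $\E M_i(\theta,X_i)=0$, weights $h_i(t)$, and a preliminary estimator $\theta_n^*$. Evaluate the weights at $\theta_n^*$ and consider the equation $\sum_i h_i(\theta_n^*)M_i(t,X_i)=0$ in $t$. Its first Newton iterate from $\theta_n^*$ is the {\it one-step weighted $M$-estimator}
\begin{equation}\label{est}
\theta_n^{**}=\theta_n^*-\sum_{i=1}^n h_i(\theta_n^*)M_i(\theta_n^*,X_i)\Big/\sum_{i=1}^n h_i(\theta_n^*)M_i'(\theta_n^*,X_i).
\end{equation}
For instance, in the regression model $X_i=f_i(\theta)+\xi_i$ the choice $M_i(t,x)=x-f_i(t)$, $h_i=f_i'$ gives an explicit substitute for the least squares estimator.

{\bf 1.2.} The main result of Linke \cite[Theorem 1]{L} is that (\ref{est}) is asymptotically normal. The weights need only be H\"older continuous, and no rate of convergence is prescribed for $\theta_n^*$. Instead, the hypothesis involves the {\it expected} oscillation of the $M_i'$ within distance $r$ of $\theta$, with $r=|\theta_n^*-\theta|$ substituted after the expectation is taken. This is the one real difficulty. The error of (\ref{est}) involves the actual oscillation, and Markov's inequality cannot be applied directly at a radius that depends on the same sample.

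We remove this difficulty before looking at (\ref{est}): the hypothesis also holds at a nonrandom radius, a high quantile of $|\theta_n^*-\theta|$. We then treat (\ref{est}) as an ordinary Newton step for a single function, keeping the weights $h_i(\theta_n^*)$ as its coefficients. One integral remainder appears.

{\bf 1.3.} One-step estimation goes back to Fisher \cite{F} and was developed by Le Cam \cite{LC} and Bickel \cite{B}, among others. A textbook treatment for $\sqrt n$-consistent preliminary estimators is in \cite[Section 5.7]{V}. Conditions that trade the accuracy of $\theta_n^*$ against smoothness were studied by Linke and Sakhanenko \cite{LS1,LS2} for identically distributed observations, and by Linke \cite{L0,L2,L3} for more general samples. The journal version of \cite{L} is \cite{L1}.

The proof in \cite[Section 4.1]{L} expands both the weights and the estimating functions about $\theta$. This produces five remainder processes, for which seven limit relations are needed (Lemmas 2 and 3 there). These relations rest on a lemma about monotone random processes evaluated at a random point, whose proof is referred to \cite{L0}. The proof below uses neither this decomposition nor these lemmas. Its only outside tools are Markov's inequality and Slutsky's theorem.

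The theorems are Linke's, and only the shorter route to them is claimed here. The comparison of the radius with the asymptotic standard deviation, used in (\ref{small}), is a nonrandom form of a case distinction in the proof of \cite[Lemma 2]{L}. The integral form of the Newton remainder is classical (see \cite{OR}), and localization by a quantile is a standard device. The separation of deterministic bounds from probabilistic ones in $M$-estimation is developed systematically by Kuchibhotla \cite{K}. I know of no earlier simplification of the proof in \cite{L}. The comparison above is with that text; I have not examined the proofs in \cite{L0,L1,L2,L3,LS1,LS2}.

{\bf 1.4.} The hypotheses and both theorems are stated in \S2, and \S3 contains the proofs. As the hypotheses are unchanged, we refer to \cite[\S3]{L} for applications to regression.

\section{Main results}

{\bf 2.1.} We keep the conditions of \cite{L} and their labels. Sums run over $i=1,\ldots,n$, and limits are as $n\to\infty$ unless indicated otherwise. The laws of the observations, the functions $h_i$, $M_i$, $M_i'$ and the constants $\overline h_i$ may all depend on $n$.

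$({\bf R}_1).$ The observations $X_1,\ldots,X_n$ are independent random elements of a measurable space. Their laws depend on $\theta\in\Theta$, where $\Theta\subset\mathbb R$ is open, and possibly on nuisance parameters.

$({\bf R}_2).$ For each $i$, the functions $h_i(t)$, $M_i(t,X_i)$ and $M_i'(t,X_i)$ are defined for $t\in\Theta$. With probability one,
\begin{equation}\label{ac}
M_i(t_2,X_i)-M_i(t_1,X_i)=\int_{t_1}^{t_2}M_i'(t,X_i)\,dt
\quad\text{for all }[t_1,t_2]\subset\Theta.
\end{equation}
Moreover, $\E M_i(\theta,X_i)=0$, $\E M_i^2(\theta,X_i)<\infty$, $\E|M_i'(\theta,X_i)|<\infty$, and, with a common exponent $p\in(0,1]$,
\begin{equation}\label{hol}
|h_i(t_1)-h_i(t_2)|\le\overline h_i|t_1-t_2|^p\quad\text{for all }t_1,t_2\in\Theta.
\end{equation}

$({\bf R}_3).$ For all large $n$,
\[
I_{n,h}:=\sum h_i^2(\theta)\E M_i^2(\theta,X_i)>0,\qquad
J_{n,h}:=\sum h_i(\theta)\E M_i'(\theta,X_i)\ne0.
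\]
Furthermore, $|J_{n,h}|/\sqrt{I_{n,h}}\to\infty$ and
\[
L_n:=\frac{\sum h_i(\theta)M_i'(\theta,X_i)}{J_{n,h}}\pto1,\qquad
Z_n:=\frac{\sum h_i(\theta)M_i(\theta,X_i)}{\sqrt{I_{n,h}}}\Longrightarrow\mathcal N(0,1).
\]

For $r\ge0$ put
\[
\tau_i(r,X_i):=\sup_{|t-\theta|\le r}|M_i'(t,X_i)-M_i'(\theta,X_i)|
\]
if $[\theta-r,\theta+r]\subset\Theta$, and $\tau_i(r,X_i):=\infty$ otherwise. Let $\overline\tau_i(r):=\E\tau_i(r,X_i)$.

$({\bf R}_4).$ We have
\[
\lim_{r\downarrow0}\limsup_{n\to\infty}\frac1{|J_{n,h}|}
\sum\big(|h_i(\theta)|+\overline h_ir^p\big)\overline\tau_i(r)=0.
\]

$({\bf R}_5).$ The error $u_n:=|\theta_n^*-\theta|$ satisfies
\[
\frac{u_n}{\sqrt{I_{n,h}}}\sum\big(|h_i(\theta)|+\overline h_iu_n^p\big)\overline\tau_i(u_n)\pto0,\qquad
\frac{u_n^p}{|J_{n,h}|}\sum\overline h_i\E|M_i'(\theta,X_i)|\pto0.
\]

As is implicit in \cite{L}, the suprema $\tau_i$ are taken to be measurable, and the null set in (\ref{ac}) does not depend on the segment. We use the convention $0\cdot\infty=0$.

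\begin{theor}[{\cite[Theorem 1]{L}}]\label{t1}
Assume $(R_1)$--$(R_5)$ and
\begin{equation}\label{delta}
\delta_n^h:=\sum\big(h_i(\theta_n^*)-h_i(\theta)\big)M_i(\theta,X_i)\big/\sqrt{I_{n,h}}\pto0.
\end{equation}
Then the probability that $\theta_n^{**}$ is defined tends to one, and
\[
\frac{J_{n,h}}{\sqrt{I_{n,h}}}(\theta_n^{**}-\theta)\Longrightarrow\mathcal N(0,1).
\]
\end{theor}

\begin{rem}
Condition $(R_5)$ is equivalent to the existence of numbers $r_n\ge0$ such that $\Prob(u_n\le r_n)\to1$ and both expressions in $(R_5)$ tend to zero with $r_n$ in place of $u_n$. Such numbers give $(R_5)$ by monotonicity, and the converse is Step 1 of the proof. We do not need $r_n\to0$.
\end{rem}

{\bf 2.2.} The unknown normalization in Theorem \ref{t1} can be replaced by the statistic
\[
d_n^*:=\sum h_i(\theta_n^*)M_i'(\theta_n^*,X_i)\Big/
\Big(\sum h_i^2(\theta_n^{**})M_i^2(\theta_n^{**},X_i)\Big)^{1/2}.
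\]

\begin{theor}[{\cite[Theorem 2]{L}}]\label{t2}
In addition to the hypotheses of Theorem~{\rm\ref{t1}}, assume that $\sum h_i^2(\theta)M_i^2(\theta,X_i)/I_{n,h}\pto1$ and
\[
B_n:=\frac{\sum\big(\overline h_i^2+h_i^2(\theta)\big)[M_i'(\theta,X_i)]^2}{J_{n,h}^2}\pto0,\qquad
C_n:=\frac{\sum\overline h_i^2M_i^2(\theta,X_i)}{|J_{n,h}|^{2p}I_{n,h}^{1-p}}\pto0.
\]
Then the probability that $d_n^*$ is defined tends to one, and $d_n^*(\theta_n^{**}-\theta)\Longrightarrow\mathcal N(0,1)$.
\end{theor}

\begin{rem}
For $h_i\equiv1$ and $\overline h_i=0$, condition (\ref{delta}) holds trivially. The two theorems then give the result for unweighted one-step $M$-estimators \cite[Corollary 1]{L}.
\end{rem}

\section{Proofs}

{\bf 3.1.} Throughout, $n$ is sufficiently large. We suppress the argument $X_i$ and write $I=I_{n,h}$, $J=J_{n,h}$ and $s_n=\sqrt I/|J|$.

\begin{proof}[Proof of Theorem \ref{t1}]
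For nonrandom $r\ge0$ put
\begin{gather*}
W_n(r)=\frac1{|J|}\sum\big(|h_i(\theta)|+\overline h_ir^p\big)\tau_i(r),\qquad
V_n(r)=\frac{r^p}{|J|}\sum\overline h_i|M_i'(\theta)|,\\
w_n(r)=\E W_n(r),\qquad g_n(r)=\frac r{s_n}\,w_n(r)+\E V_n(r).
\end{gather*}
The functions $w_n,g_n:[0,\infty)\to[0,\infty]$ are nonrandom and nondecreasing. Condition $(R_5)$ says that $g_n(u_n)\pto0$. Since $s_n\to0$, condition $(R_4)$ and monotonicity give $w_n(Ks_n)\to0$ for every fixed $K>0$.

\smallskip
{\it Step 1: a nonrandom radius.} As $g_n(u_n)\pto0$, we have $\Prob(g_n(u_n)>\varepsilon_n)<\varepsilon_n$ for some $\varepsilon_n\in(0,1)$ tending to zero slowly enough. Let $r_n\ge0$ be a quantile of $u_n$ of order $1-\varepsilon_n$, so that
\[
\Prob(u_n>r_n)\le\varepsilon_n\le\Prob(u_n\ge r_n).
\]
Then $g_n(r_n)\le\varepsilon_n$, since otherwise monotonicity would give
$\Prob(g_n(u_n)>\varepsilon_n)\ge\Prob(u_n\ge r_n)\ge\varepsilon_n$. Also
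\begin{equation}\label{small}
w_n(r_n)\le w_n(s_n)+g_n(r_n)\to0,
\end{equation}
where the first summand is a bound if $r_n\le s_n$, and the second if $r_n>s_n$. Since $r_n$ is nonrandom, Markov's inequality yields
\begin{equation}\label{markov}
W_n(r_n)+\frac{r_n}{s_n}W_n(r_n)+V_n(r_n)\pto0.
\end{equation}
Moreover, $[\theta-r_n,\theta+r_n]\subset\Theta$, because $w_n(r_n)$ is finite and, as $I>0$, some $h_i(\theta)$ is nonzero.

\smallskip
{\it Step 2: the Newton step.} We work on the event $\{u_n\le r_n\}$, whose probability tends to one. On it $\theta_n^*\in\Theta$, so we can define
\[
F(t)=\frac1J\sum h_i(\theta_n^*)M_i(t),\qquad
F'(t)=\frac1J\sum h_i(\theta_n^*)M_i'(t).
\]
By (\ref{hol}), $|h_i(\theta_n^*)-h_i(\theta)|\le\overline h_ir_n^p$. Hence
\begin{equation}\label{osc}
|F'(\theta)-L_n|\le V_n(r_n),\qquad
\sup_{|t-\theta|\le r_n}|F'(t)-F'(\theta)|\le W_n(r_n).
\end{equation}
Together with (\ref{markov}) and $L_n\pto1$, this gives $F'(\theta_n^*)\pto1$. In particular, $\theta_n^{**}=\theta_n^*-F(\theta_n^*)/F'(\theta_n^*)$ is defined with probability tending to one. When it is, (\ref{ac}) gives
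\[
F'(\theta_n^*)(\theta_n^{**}-\theta)
=-F(\theta)+\int_\theta^{\theta_n^*}\big(F'(\theta_n^*)-F'(t)\big)\,dt.
\]
By (\ref{osc}) the integral is at most $2r_nW_n(r_n)$ in absolute value, which is $o_p(s_n)$ by (\ref{markov}). Multiply by $J/\sqrt I=\pm1/s_n$ and note that $JF(\theta)/\sqrt I=Z_n+\delta_n^h$. By $(R_3)$, (\ref{delta}) and Slutsky's theorem,
\[
\frac J{\sqrt I}(\theta_n^{**}-\theta)
=\frac{-Z_n-\delta_n^h+o_p(1)}{1+o_p(1)}\Longrightarrow\mathcal N(0,1).\qedhere
\]
\end{proof}

{\bf 3.2.} We keep the notation of Section 3.1.

\begin{proof}[Proof of Theorem \ref{t2}]
Let $Y(t)\in\mathbb R^n$ have coordinates $Y_i(t)=h_i(t)M_i(t)$, and let $\|\cdot\|$ be the Euclidean norm. Fix $K>0$ and put $r=Ks_n$. For large $n$ we have $r\le1$ and $[\theta-r,\theta+r]\subset\Theta$. For $|t-\theta|\le r$, relations (\ref{ac}) and (\ref{hol}) give
\[
|Y_i(t)-Y_i(\theta)|\le r^p\overline h_i|M_i(\theta)|
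+r\big(|h_i(\theta)|+\overline h_ir^p\big)\big(|M_i'(\theta)|+\tau_i(r)\big).
\]
Apply the triangle inequality, and bound the Euclidean norm of the terms containing $\tau_i(r)$ by their sum. Since $\E W_n(Ks_n)\to0$, we obtain
\[
\sup_{|t-\theta|\le Ks_n}\frac{\|Y(t)-Y(\theta)\|}{\sqrt I}
\le K^p\sqrt{C_n}+K\sqrt{2B_n}+KW_n(Ks_n)\pto0.
\]
By Theorem \ref{t1}, the limit of $\Prob(|\theta_n^{**}-\theta|\le Ks_n)$ is arbitrarily close to one for large $K$. Therefore $\Prob(\theta_n^{**}\in\Theta)\to1$ and $\|Y(\theta_n^{**})-Y(\theta)\|/\sqrt I\pto0$. By hypothesis $\|Y(\theta)\|/\sqrt I\pto1$, so also $\|Y(\theta_n^{**})\|/\sqrt I\pto1$. Thus $d_n^*$ is defined with probability tending to one, and
\[
d_n^*=\frac{JF'(\theta_n^*)}{\|Y(\theta_n^{**})\|}=\frac J{\sqrt I}\big(1+o_p(1)\big).
\]
The assertion now follows from Theorem \ref{t1} and Slutsky's theorem.
\end{proof}

\end{document}
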